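\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\lb}{\underline{F}}
\newcommand{\alg}{\texttt{D-ALT}}
\newcommand{\algz}{\texttt{D-ALT0}}
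\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title[Broadcast complexity of decentralized constrained optimization]{Lagrange Multipliers Determine the Broadcast Complexity of Decentralized Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ agents with private convex objectives and private nonlinear conic constraints. The agents can broadcast vectors and compute maxima of scalars, and we ask how many vectors must be broadcast to reach accuracy $\epsilon$ on a domain of diameter $D$. For smooth inequality constraints the answer is governed by $D\sum_i\sqrt{(L_{f_i}+\theta_iL_{g_i})/\epsilon}$, where $L_{f_i},L_{g_i}$ are the smoothness constants of agent $i$ and $\theta$ ranges over nearly optimal multipliers. We give a deterministic accelerated level method with triggered broadcasts (\alg) that adapts to this quantity without knowing the multipliers or any Lipschitz constant. Every agent runs a local step-size search, and only the agent with the shortest step speaks. When $A$ constraints are active, the constraints contribute a leading term $\cO(\sqrt{A/\epsilon})$ for smooth inequalities and $\cO(\sqrt A/\epsilon)$ for general cones, on top of an additive $\tilde\cO(N)$. We prove matching lower bounds on the leading terms for basis-free methods with unlimited local computation. If the speaking order is independent of the data, even a random order, these rates become $\Omega(N/\sqrt\epsilon)$ and $\Omega(N/\epsilon)$, already for $A=2$. For convex feasibility within radius $R$, the complexity is $\Theta(\min\{\sqrt NR/\epsilon,R^2/\epsilon^2\})$.
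\end{abstract}

\maketitle

\section{Introduction}

In sensor networks, robot teams and distributed learning, a common decision often has to satisfy requirements that are each known to a single agent. When the agents share a wireless medium, their transmissions cannot overlap, so the communication cost is the total number of long vectors sent. Many of the requirements may be irrelevant at the solution, but nobody knows in advance which ones.

Let $\cN\triangleq\{1,\dots,N\}$. We study
\begin{equation}\label{eq:P}
\varphi^*\triangleq\min_{x\in\R^n}\ \varphi(x)\triangleq\phi(x)+\sum_{i\in\cN}f_i(x)\quad\text{s.t.}\quad -g_i(x)\in\cK_i,\quad i\in\cN.
\end{equation}
The convex function $\phi$ is public and may be nonsmooth. The smooth convex function $f_i$, the closed convex cone $\cK_i\subseteq\R^{m_i}$ and the smooth $\cK_i$-convex map $g_i$ are private to agent $i$. Private nonsmooth terms are treated in Remark~\ref{rem:private}.

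Our starting point is the method \texttt{D-APDB} of Xu, Aybat and G\"urb\"uzbalaban~\cite{XAG}, which builds on~\cite{HA}. Their network has two channels, one for vectors and a low-rate one that computes a global maximum of scalars. Using local backtracking, they obtain an $\cO(1/K)$ rate after $K$ iterations, given bounds on the multipliers but no Lipschitz constants. In each iteration every agent sends a vector, whatever its curvature and whether or not its constraint matters. The scalar channel serves to shrink all step sizes by a common factor. This raises the question answered here: \emph{with these two channels, how many vectors have to be sent, and can each agent be charged only for its own share of the difficulty?}

Other adaptive decentralized methods~\cite{CKS1,CKS2} also let every agent speak in every round. So do the methods with optimal round complexity for nonsmooth objectives~\cite{Scaman} and for affine constraints~\cite{Yarmoshik}. Smooth inequality constraints can be handled in $\cO(1/\sqrt\epsilon)$ linearizations~\cite{NesBook,ZL}, but each linearization uses the gradients of all the constraints.

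For \emph{sums} of functions, random sampling saves a factor $\sqrt N$~\cite{Katyusha,WS}. Sampling according to known smoothness constants gives bounds involving the sum of their square roots~\cite{AQRY,JST}. Constraints behave differently, since one violated constraint cannot be averaged away. For the maximum of $N$ Lipschitz, $\cO(1/\epsilon)$-smooth functions, Carmon et al.~\cite{CJJS} give a randomized method with $\tilde\cO(N\epsilon^{-2/3}+\sqrt N/\epsilon)$ value and gradient queries, and show that this is nearly optimal. Their model charges for local evaluations, while ours charges for the vectors that are sent.

Letting the data decide who speaks is the idea of event-triggered optimization~\cite{Carnevale,KCM} and of lazy aggregation~\cite{LAG}. The savings proved in~\cite{LAG} are relative to unaccelerated gradient descent, for unconstrained problems with heterogeneous smoothness. Cutting-plane consensus~\cite{BNA} exchanges selected linearized constraints, but has no accelerated rate. For feasibility, projecting onto the farthest set~\cite{Agmon,MS} takes $\cO(1/\epsilon^2)$ steps. Combining greedy selection with momentum is delicate; see~\cite{LFM}. To our knowledge, none of these works determines the number of transmissions needed for~\eqref{eq:P}.

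We propose \alg, in which the max-consensus selects the speaker as well as the step size. Its cost is governed by the smoothness constants $L_{f_i}+\theta_iL_{g_i}$ of the local Lagrangians at nearly optimal multipliers $\theta$ (Theorem~\ref{thm:main}). We prove a corresponding lower bound for every prescribed profile of smoothness constants and multipliers (Theorem~\ref{thm:lower}). The table shows the leading terms for affine $f_i$ and unit problem constants.
\begin{center}
\medskip
\begin{tabular}{lcc}
\hline
 & smooth inequalities & general cones\\
\hline
data-independent speaking order & $\Omega(N/\sqrt\epsilon)$ & $\Omega(N/\epsilon)$\\
optimal order, worst case & $\Theta(\sqrt{N/\epsilon})$ & $\Theta(\sqrt N/\epsilon)$\\
\alg{} with $A$ active constraints & $\cO(\sqrt{A/\epsilon})$ & $\cO(\sqrt A/\epsilon)$\\
\hline
\end{tabular}
\medskip
\end{center}
The first row applies to \texttt{D-APDB} and to random activation of the agents. Thus, in contrast with sums, data-independent sampling cannot replace the scalar channel. A simpler variant, \algz, settles convex feasibility up to constant factors (Theorem~\ref{thm:feas}).

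We use estimate functions and smoothing~\cite{NesBook,NesSmooth}, the phase structure of level methods~\cite{Lan,LNN}, and the correction step of optimistic online learning~\cite{Chiang,RS}. State-triggered discretization of accelerated flows appears in~\cite{VC}. Our lower bounds use chains split between two parties, as in~\cite{AS,WS}. The new ingredients are a trigger that bounds each agent's total gradient variation, and thresholds that follow multipliers learned during the run.

Our results concern the number of broadcasts. We do not claim fewer parallel rounds or less local computation than~\cite{XAG}. In particular, \alg{} solves an auxiliary convex problem on public data in each iteration.

\medskip\noindent\textbf{Notation.} The norm $\norm{\cdot}$ is Euclidean for vectors and spectral for matrices. We write $d_Y$ and $\mathcal P_Y$ for the distance to and the projection onto $Y$, $\cK^*$ for the dual cone, and $[a]_+=\max\{a,0\}$. Vector inequalities are componentwise. A function is $L$-smooth if its gradient is $L$-Lipschitz. In formal statements, $\cO$, $\Omega$ and $\Theta$ hide only absolute constants.

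\section{Assumptions and the Main Results}

\subsection{Assumptions}

\begin{assumption}\label{as:net}
The network supports two operations. In a \emph{broadcast}, one agent delivers a vector of $\R^n$ and $\cO(1)$ scalars to all agents. In a \emph{max-consensus}, each agent submits a scalar, and all learn the maximum and an agent attaining it.
\end{assumption}

On a shared medium a broadcast is one transmission. On a multi-hop network it must be flooded, and we do not count the relayed copies.

\begin{assumption}\label{as:fun}
The domain $X$ of $\phi$ is compact, with diameter at most a known $D>0$, and $\phi$ is continuous on $X$. On $X_D\triangleq\{x:d_X(x)\le D\}$, the function $f_i$ is convex and $L_{f_i}$-smooth, and $g_i$ is $\cK_i$-convex with an $L_{g_i}$-Lipschitz Jacobian of norm at most $C_{g_i}$.
\end{assumption}

\begin{definition}
Agent $i$ fixes a nonempty compact convex subset $\cB_i$ of the unit ball that generates the cone $\cK_i^*$, and measures its constraint by
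\[
c_i(x)\triangleq\max_{\xi\in\cB_i}\ip{\xi,g_i(x)}.
\]
The constraint is \emph{scalar} if $\cK_i=\R_+$ and $\cB_i=\{1\}$. We put $C_i\triangleq0$ for scalar constraints and $C_i\triangleq C_{g_i}$ otherwise.
\end{definition}

Thus $-g_i(x)\in\cK_i$ if and only if $c_i(x)\le0$. One can always take $\cB_i=\{\xi\in\cK_i^*:\norm{\xi}\le1\}$, which gives $c_i=d_{-\cK_i}\circ g_i$. For the orthant and the semidefinite cone, $c_i$ can also be the largest entry or eigenvalue of $g_i$. Let
\[
q(\theta)\triangleq\min_{x\in X}\Big\{\varphi(x)+\sum_i\theta_ic_i(x)\Big\},\qquad\theta\in\R^N_+.
\]

\begin{assumption}\label{as:dual}
Problem~\eqref{eq:P} has a solution $x^*$. A number $B>0$ is known such that $q(\theta^*)=\varphi^*$ for some $\theta^*\in\R_+^N$ with $\norm{\theta^*}_1\le B$.
\end{assumption}

\begin{definition}\label{def:S}
A point $x\in X$ is \emph{$\epsilon$-optimal} if $|\varphi(x)-\varphi^*|\le\epsilon$ and $c_i(x)\le\epsilon/B$ for every $i$. Put $L_{c_i}\triangleq L_{g_i}+2BC_i^2/\epsilon$. For $\eta\ge0$ define
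\begin{align*}
\cD(\eta)&\triangleq\{\theta\in\R_+^N:\ \norm{\theta}_1\le2B,\ q(\theta)\ge\varphi^*-\eta\},\\
S(\eta)&\triangleq\max_{\theta\in\cD(\eta)}\sum_{i\in\cN}\sqrt{L_{f_i}+\theta_iL_{c_i}}.
\end{align*}
Our logarithmic factor is $\Gamma\triangleq\ln(3N(1+V/\epsilon))$, where
\[
V\triangleq\max_X\varphi-\min_X\varphi+B\max_{i,\,x\in X}|c_i(x)|+D^2\sum_i(L_{f_i}+BL_{c_i}).
\]
\end{definition}

A real message can encode an entire instance, so lower bounds require a restriction on the methods. We use the following extension of the usual linear-span condition.

\begin{definition}\label{def:model}
A \emph{symmetry} of agent $i$ is an orthogonal map $O$ such that $\phi\circ O=\phi$, $f_i\circ O=f_i$, and $g_i\circ O=O'g_i$ for some orthogonal $O'$ with $O'\cB_i=\cB_i$. A method is \emph{basis-free} if every vector that an agent broadcasts or outputs is fixed by each of its symmetries that fixes the starting point and all earlier broadcasts. It is \emph{oblivious} if the sequence of speakers, possibly random, is independent of the instance.
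\end{definition}

Linear combinations, gradients, Jacobian products, proximal steps and projections onto an agent's whole feasible set are all basis-free. Hence so are \texttt{D-APDB} and our methods. Scalar communication is unrestricted: the coefficients, and for non-oblivious methods the speakers, may depend on the entire instance.

\subsection{Main Results}

The methods \algz{} and \alg{} are displayed in Algorithms~\ref{alg:zero} and~\ref{alg:main}. Throughout, $T$ denotes the number of broadcasts.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:net}--\ref{as:dual} hold. From any starting point in $X$, and without knowing $L_{f_i}$, $L_{g_i}$ or $C_{g_i}$, the method \alg{} stops with a common $\epsilon$-optimal point after
\begin{equation}\label{eq:main}
T=\cO\Big(\frac{D}{\sqrt\epsilon}\sum_{0\le r\le4\Gamma}2^{-r}S(4^r\epsilon)+N\Gamma^2\Big)
\end{equation}
broadcasts. It uses at most $T$ max-consensus operations, each on $\cO(\Gamma)$ bits, and $\cO(T\Gamma)$ local first-order evaluations per agent.
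\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, the following hold.

\textbf{(i) Multipliers.} We have $T=\cO(\Gamma DS(\epsilon)/\sqrt\epsilon+N\Gamma^2)$. If all constraints are scalar, then also
\[
\limsup_{\epsilon\to0}\sqrt\epsilon\,T=\cO\Big(D\max_{\theta^*\in\cD(0)}\sum_i\sqrt{L_{f_i}+\theta_i^*L_{g_i}}\Big).
\]

\textbf{(ii) Active constraints.} For every $\cA\subseteq\cN$ containing $\{i:c_i(x^*)=0\}$,
\begin{align*}
T=\cO\bigg(&\frac{D}{\sqrt\epsilon}\sum_{i\in\cN}\sqrt{L_{f_i}}+D\Big(\frac B\epsilon\sum_{i\in\cA}L_{g_i}\Big)^{1/2}+\frac{DB}{\epsilon}\Big(\sum_{i\in\cA}C_i^2\Big)^{1/2}\\
&+\Gamma D\Big(\sum_{i\notin\cA}\frac{L_{c_i}}{|c_i(x^*)|}\Big)^{1/2}+N\Gamma^2\bigg).
\end{align*}
\end{corollary}

Taking $\cA=\cN$ gives a worst-case bound with no logarithm in its leading terms. The term for inactive constraints is of lower order. It grows like $\log(1/\epsilon)$ for scalar constraints and like $\epsilon^{-1/2}\log(1/\epsilon)$ for general cones.

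\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $D,B,\epsilon>0$. Consider basis-free methods started at the origin, with no restriction on the dimension $n$.

\textbf{(i) Scalar constraints.} Prescribe $L_{f_i},L_{g_i},\theta_i\ge0$ with $\norm{\theta}_1\le B$, ordered so that $\kappa_i\triangleq L_{f_i}+\theta_iL_{g_i}$ is nonincreasing. There is a strictly feasible convex quadratically constrained quadratic program with these constants and unique multiplier $\theta$ on which finding an $\epsilon$-optimal point requires
\[
T=\Omega\Big(N+D\sum_{i\ge2}\sqrt{\kappa_i/\epsilon}\Big).
\]
On this instance, \alg{} uses $\cO(N\Gamma^2+D\sum_{i\ge1}\sqrt{\kappa_i/\epsilon})$ broadcasts.

\textbf{(ii) General cones.} For any $C_1\ge\dots\ge C_N\ge0$ there is an instance with $f_i=0$ and affine $g_i$ that requires
\[
T\ge\frac{DB}{17\epsilon}\Big(\sum_{i\ge2}C_i^2\Big)^{1/2}-N.
\]

\textbf{(iii) Oblivious methods.} Consider instances with $f_i=0$ in which all but two constraints are constant and inactive. Let $Z=D\sqrt{BL/\epsilon}$ for the class of scalar constraints with $L_{g_i}\le L$, and $Z=DBC/\epsilon$ for the class of affine conic constraints with $C_i\le C$. If an oblivious method with $T$ broadcasts succeeds with probability above $1/2$ on every instance of the class, then $T\ge\lfloor N/2\rfloor(Z/24-1)$.
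\end{theorem}

The choices $\theta=0$ and $\theta_i=BL_{g_i}/\sum_jL_{g_j}$ in (i), together with (ii), show that the three leading terms in Corollary~\ref{cor:main}(ii) are optimal whenever no single agent accounts for more than half of the corresponding sum. Some such proviso is needed, because one agent can solve its own problem without communicating.

\begin{theorem}\label{thm:feas}
Let $N\ge2$ agents hold closed convex sets $Y_i$ with a common point of norm at most a known $R$, and let $\epsilon\le R/17$. The worst-case number of broadcasts that a basis-free method needs to find $x$ with $\max_id_{Y_i}(x)\le\epsilon$ is
\[
\Theta\big(\min\{\sqrt N\,R/\epsilon,\ R^2/\epsilon^2\}\big).
\]
Here the symmetries of agent $i$ are the orthogonal maps that preserve $Y_i$.
\end{theorem}

The upper bounds are proved in Section~\ref{sec:proofs} and the lower bounds in Section~\ref{sec:lower}.

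\section{Motivation and Design of the Proposed Algorithms: \algz{} and \alg}

\subsection{A local search that selects the speaker}

Let $h_1,\dots,h_M$ be convex functions, where $h_j$ is $L_j$-smooth and known to one agent. Denote the tangent of $h_j$ at $y$ by
\[
\ell_j^y(\cdot)\triangleq h_j(y)+\ip{\nabla h_j(y),\cdot-y}.
\]
Sending a tangent costs one broadcast.

Suppose that the following are public: an affine minorant $\ell_j$ of each $h_j$, thresholds $s_j>0$, a point $x$, a target $v$, and a maximal step $\bar\alpha\in(0,1]$. Put $x_\alpha=x+\alpha(v-x)$. The test function for $h_j$ is
\[
\sigma_j(\alpha)\triangleq\ell_j^{x_\alpha}(v)-\ell_j(v).
\]
It measures how much a fresh tangent would raise the public model \emph{at the target}. The procedure \textsc{Search} has three cases for each $j$.
\begin{enumerate}
\item If $\sigma_j(\bar\alpha)\le s_j$, set $\alpha_j=\bar\alpha$.
\item Otherwise, if $\sigma_j(0)\ge s_j/2$, set $\alpha_j=0$.
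\item Otherwise, bisect $[0,\bar\alpha]$ to find $\alpha_j$ with $s_j/2\le\sigma_j(\alpha_j)\le s_j$.
\end{enumerate}
A max-consensus on the dyadic numbers $-\alpha_j/\bar\alpha$ then returns $\alpha=\min_j\alpha_j$ and a minimizing index $j$.

\begin{lemma}\label{lem:search}
The bisection for $h_i$ takes at most $1+\log_2(1+2L_i\norm{v-x}^2/s_i)$ steps. If \textsc{Search} returns $(\alpha,j)$, then for every $i$,
\begin{align}
h_i(x_\alpha)&\le(1-\alpha)h_i(x)+\alpha\big(\ell_i(v)+s_i\big),\label{eq:descent}\\
(h_i-\ell_i)(x_\alpha)&\le(h_i-\ell_i)(x)+\alpha s_i.\label{eq:stale}
\end{align}
If $\alpha<\bar\alpha$, then also
\begin{equation}\label{eq:gain}
(\ell_j^{x_\alpha}-\ell_j)(v)\ge s_j/2.
\end{equation}
\end{lemma}

\begin{proof}
With $\psi(\alpha)=h_i(x_\alpha)$ we have $\sigma_i(\alpha)=\psi(\alpha)+(1-\alpha)\psi'(\alpha)-\ell_i(v)$. This function is Lipschitz, with derivative $(1-\alpha)\psi''(\alpha)\in[0,L_i\norm{v-x}^2]$ almost everywhere. It increases by more than $s_i/2$ across every bisection bracket, which gives the step count.

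If $\alpha=0$, then \eqref{eq:descent} is trivial. Otherwise all $\alpha_i$ are positive, so $\sigma_i(\alpha)\le\sigma_i(\alpha_i)\le s_i$. Then \eqref{eq:descent} follows from
\[
h_i(x_\alpha)=(1-\alpha)\ell_i^{x_\alpha}(x)+\alpha\ell_i^{x_\alpha}(v)
\]
and $\ell_i^{x_\alpha}\le h_i$. Subtracting $\ell_i(x_\alpha)$ and using $h_i\ge\ell_i$ gives \eqref{eq:stale}. Inequality \eqref{eq:gain} holds by construction.
\end{proof}

\subsection{Convex feasibility}

Take $h_i=\frac12d_{Y_i}^2$. This function is convex and $1$-smooth, with gradient $x-\mathcal P_{Y_i}(x)$. Let $x^*\in\bigcap_iY_i$ satisfy $\norm{x^*}\le R$.

\begin{algorithm}[ht]
\caption{One phase of \algz}\label{alg:zero}
\begin{algorithmic}[1]
\State \textbf{Input:} $x$ and $\Delta>0$ with $\max_ih_i(x)\le\Delta$
\State $\ell_i\gets0$ and $s_i\gets\Delta/2$ for all $i$;\quad $v\gets0$;\quad $\bar\alpha\gets1/2$;\quad $\omega\gets R/\sqrt{N\Delta}$
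\Loop
\State $(\alpha,j)\gets\textsc{Search}$;\quad $x\gets x+\alpha(v-x)$;\quad $\bar\alpha\gets\bar\alpha-\alpha$
\State \textbf{if} $\bar\alpha=0$ \textbf{then return} $x$
\State agent $j$ broadcasts $\ell_j^x$;\quad $d\gets\nabla\ell_j^x-\nabla\ell_j$;\quad $\ell_j\gets\ell_j^x$
\State $v\gets$ projection of $v-\omega d$ onto $\{u:\ell_i(u)\le0\ \text{for all }i\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feas}
Algorithm~\ref{alg:zero} makes at most $7R\sqrt{N/\Delta}$ broadcasts and returns $x$ with $\max_ih_i(x)\le5\Delta/6$.
\end{lemma}

\begin{proof}
Consider the first $T$ broadcasts. The function $h_j-\ell_j$ is nonnegative and $1$-smooth on $\R^n$, so $\norm{d}^2\le2(h_j-\ell_j)(x)$ just before $\ell_j$ is replaced. The error $(h_j-\ell_j)(x)$ starts at most $\Delta$ and is reset to zero whenever $j$ speaks. By \eqref{eq:stale}, its total increase over the phase is at most $\Delta/4$. Hence $\sum\norm{d}^2\le\frac52N\Delta$, \emph{however large $T$ is}.

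The set onto which we project contains $x^*$. By \eqref{eq:gain}, each update $v\mapsto v^+$ therefore satisfies
\[
\norm{v^+-x^*}^2\le\norm{v-x^*}^2-\frac{\omega\Delta}2+2\omega(\ell_j^x-\ell_j)(x^*)+\omega^2\norm{d}^2.
\]
For each agent, the terms $(\ell_j^x-\ell_j)(x^*)$ telescope to the value of its latest minorant at $x^*$, which is nonpositive. Summing gives $T\omega\Delta/2\le R^2+\frac52\omega^2N\Delta=\frac72R^2$, which is the stated count.

Since $\ell_i(v)\le0$, inequality \eqref{eq:descent} gives $h_i(x_\alpha)-\Delta/2\le(1-\alpha)(h_i(x)-\Delta/2)$. The steps sum to $1/2$, so the product of the factors $1-\alpha$ is at most $e^{-1/2}<2/3$.
\end{proof}

\subsection{From \algz{} to \alg}\label{sec:design}

We state \alg{} for the general problem
\begin{equation}\label{eq:F}
F^*\triangleq\min_{x\in X}F(x),\qquad F(x)\triangleq\phi(x)+\max_{w\in\cW}\ip{w,h(x)},
\end{equation}
to be solved to accuracy $\delta$. Here $h=(h_1,\dots,h_M)$, each $h_j$ is convex and $L_j$-smooth on $X_D$, and $\cW\subset\R_+^M$ is a public compact convex set. We fix $w^\circ\in\cW$ with positive entries such that $w\le Mw^\circ$ for all $w\in\cW$.

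For problem~\eqref{eq:P} we take $M=2N$, $\delta=\epsilon/2$, $\mu=\epsilon/(2B)$, and
\begin{equation}\label{eq:reduction}
\begin{gathered}
h_i=f_i,\qquad h_{N+i}(x)=\max_{\xi\in\cB_i}\Big\{\ip{\xi,g_i(x)}+\frac\mu2(1-\norm{\xi}^2)\Big\},\\
\cW=\{(\mathbf 1,\theta):\theta\ge0,\ \norm{\theta}_1\le2B\},\qquad w^\circ=(\mathbf 1,\tfrac{2B}N\mathbf 1).
\end{gathered}
\end{equation}
Evaluating $h_{N+i}$ and its gradient requires a projection onto $\cB_i$, but none onto the feasible set of agent $i$. For a scalar constraint, $h_{N+i}=g_i$.

The proof of Lemma~\ref{lem:feas} used that the initial minorants are exact at $x^*$, and it treated all agents alike. Both features must change. We keep an estimate function $E$ in which the tangents of $h_j$ carry total weight $W_j$, with $W\in t\cW$. The vector $W/t$ is the current multiplier estimate. Given a curvature estimate $\hat L_j$ and a unit of progress $b>0$, define
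\begin{equation}\label{eq:s}
s_j(u)\triangleq b\Big(\frac1u+\sqrt{\hat L_j/u}\Big),\qquad
\omega_j(u)\triangleq\frac{b}{s_j(u)}=\frac{u}{1+(\hat L_ju)^{1/2}}.
\end{equation}
We abbreviate $s_j=s_j(W_j)$ and $\omega_j=\omega_j(W_j)$, always with the current $\hat L_j$. A broadcast moves weight $\omega_j$ from the old tangent to the new one. By \eqref{eq:gain}, this gains $b/2$ to first order, whoever speaks. A constraint with a small multiplier has a large threshold.

The remaining difficulty is that a multiplier can jump after its agent has long been silent. The error accumulated under a large threshold is then charged at a large weight. To cover this, we reserve twice the threshold and record the unused half as a \emph{credit} $\beta_j=\sum\alpha s_j$, to be spent when $W_j$ grows. Precisely, the \emph{weight step} maximizes the continuous concave function
\begin{equation}\label{eq:H}
\begin{split}
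\cH(a,y)\triangleq{}&\min_{v\in X}\big\{E(v)+a(\phi(v)-\lambda)+\ip{y,\ell(v)}\big\}\\
&-\ip{y,\beta}+2\sum_{j=1}^M\int_{W_j}^{W_j+y_j}s_j(u)\,du
\end{split}
\end{equation}
over the compact convex set $\{(a,y):0\le a\le\bar t-t,\ y\in a\cW\}$. Here $\lambda$ is a target level and $\bar t$ is a cap on $t$. All data in \eqref{eq:H} are public, so the agents can compute the same maximizer without communicating.

\begin{algorithm}[ht]
\caption{Distributed accelerated level method with triggered broadcasts (\alg)}\label{alg:main}
\small
\begin{algorithmic}[1]
\State \textbf{Input:} $z\in X$, $\delta>0$
\State $\lb\gets-\infty$;\quad $K\gets1$;\quad $\hat L_j\gets\hat L_j^0\triangleq\delta/(4D^2Mw_j^\circ)$ for all $j$
\Loop\Comment{phases}
\State broadcast $\ell_j\gets\ell_j^z$ for all $j$;\quad $U\gets F(z)-\min_X\{\phi+\ip{w^\circ,\ell}\}$
\State $\lb\gets\max\{\lb,F(z)-U\}$;\quad $\Delta\gets F(z)-\lb$;\quad \textbf{if} $\Delta\le\delta$ \textbf{then return} $z$
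\State $\lambda\gets\lb+\Delta/2$;\quad $\bar t\gets4D^2/\Delta$;\quad $J\gets\ln(16MU/\Delta)$;\quad $b\gets D^2/(20(K+MJ))$
\State $t\gets D^2/(4U)$;\quad $W\gets tw^\circ$;\quad $E\gets\frac12\norm{\cdot-z}^2+t(\phi-\lambda)+\ip{W,\ell}$
\State $x\gets z$;\quad $\beta\gets0$;\quad $\bar\alpha\gets1/2$
\Loop\Comment{iterations}
\State $(a,y)\gets$ a maximizer of \eqref{eq:H}\Comment{weight step}
\State $t\gets t+a$;\quad $W\gets W+y$;\quad $E\gets E+a(\phi-\lambda)+\ip{y,\ell}$
\State $v\gets\argmin_XE$;\quad $\Sigma\gets\sum_j(\hat L_jW_j)^{1/2}$\label{ln:v}
\State \textbf{if} $\Sigma>K$ \textbf{then} $K\gets2K$ and end the phase\label{ln:budget}
\State \textbf{if} $E(v)\ge D^2/2-t\Delta/4$ \textbf{then} $\lb\gets\lb+\Delta/4$ and end the phase\label{ln:dual}
\State $(\alpha,j)\gets\textsc{Search}$;\quad $x\gets x+\alpha(v-x)$;\quad $\beta\gets\beta+\alpha s$;\quad $\bar\alpha\gets\bar\alpha-\alpha$\label{ln:search}
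\State \textbf{if} $\bar\alpha=0$ \textbf{then} $z\gets x$ and end the phase\label{ln:primal}
\State the owner of $h_j$ broadcasts $\ell_j^x$;\quad $d\gets\nabla\ell_j^x-\nabla\ell_j$;\quad $e\gets h_j(x)-\ell_j(x)$\label{ln:speak}
\State \textbf{while} $\norm{d}^2>2\hat L_je$ \textbf{do} $\hat L_j\gets2\hat L_j$\label{ln:back}\Comment{only the speaker backtracks}
\State $E\gets E+\omega_j(\ell_j^x-\ell_j)$;\quad $\ell_j\gets\ell_j^x$\label{ln:move}
\EndLoop
\EndLoop
\end{algorithmic}
\end{algorithm}

We call a broadcast in Line~\ref{ln:speak} \emph{regular} if Line~\ref{ln:back} leaves $\hat L_j$ unchanged.

\section{Preliminary Technical Results}

We now analyze Algorithm~\ref{alg:main} for problem~\eqref{eq:F}. Let $q_F(w)\triangleq\min_X\{\phi+\ip{w,h}\}$. The minimax theorem gives $\max_\cW q_F=F^*$. Put
\[
V_F\triangleq\max_XF-q_F(w^\circ)+D^2\sum_jw_j^\circ L_j,\qquad\Gamma_F\triangleq\ln\big(3M(1+V_F/\delta)\big).
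\]
Every tangent at a point of $X$ satisfies $\ell_j\ge h_j-L_jD^2/2$ on $X$. So in a phase that does not return,
\begin{equation}\label{eq:range}
\delta<\Delta\le U\le V_F,\qquad 1\le J=\cO(\Gamma_F).
\end{equation}
Throughout such a phase $t\le\bar t$, and $W\in t\cW$ because $\cW$ is convex.

\begin{lemma}\label{lem:L}
At all times $\hat L_j\le\max\{\hat L_j^0,2L_j\}$. The whole run has $\cO(M\Gamma_F)$ broadcasts in Line~\ref{ln:speak} that are not regular, and
\begin{equation}\label{eq:Sigma}
\Sigma\le M+\sqrt2\sum_j\sqrt{L_jW_j}.
\end{equation}
\end{lemma}

\begin{proof}
In Line~\ref{ln:speak} we have $\norm{d}\le L_jD$. If $d\ne0$, then $x-d/L_j\in X_D$, and smoothness gives
\[
0\le(h_j-\ell_j)(x-d/L_j)\le e-\norm{d}^2/(2L_j).
\]
Hence $\hat L_j$ is doubled only when it is less than $L_j$. This happens at most $\log_2(1+2L_j/\hat L_j^0)\le\log_2(1+8MV_F/\delta)$ times. Finally, $W_j\le\bar tMw_j^\circ$ implies $\hat L_j^0W_j\le1$, which gives \eqref{eq:Sigma}.
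\end{proof}

Line~\ref{ln:move} subtracts a tangent from $E$. The next lemma shows that $E$ remains a valid lower model.

\begin{lemma}\label{lem:model}
Throughout a phase, $\min_XE\le D^2/2+t\big(q_F(W/t)-\lambda\big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:s}, $0<\omega_j(u)\le u$ and $0<\omega_j'(u)\le1$, and $\omega_j(u)$ decreases when $\hat L_j$ increases. We claim that on $X$,
\begin{equation}\label{eq:inv}
E\le\tfrac12\norm{\cdot-z}^2+t(\phi-\lambda)+\ip{W,h}-\ip{\omega,h-\ell}.
\end{equation}
This holds initially, since $\omega\le W$ and $h\ge\ell$. A weight step adds $a(\phi-\lambda)+\ip{y,h}-\ip{y,h-\ell}$ to $E$ and increases $\omega$ by at most $y$, so it preserves \eqref{eq:inv}. Line~\ref{ln:back} can only increase the right side. Line~\ref{ln:move} adds $\omega_j(\ell_j^x-\ell_j)$ to both sides.

Now drop the last term of \eqref{eq:inv} and evaluate at a minimizer of $\phi+\ip{W/t,h}$.
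\end{proof}

\begin{lemma}[One weight step]\label{lem:weight}
A weight step from $W$ to $W+y$ changes $\min_XE$ by at least
\[
\ip{y,\beta}-2\sum_j\int_{W_j}^{W_j+y_j}s_j(u)\,du.
\]
If $t<\bar t$ after the step, then with the updated $v$ and $s$,
\begin{equation}\label{eq:level}
\phi(v)+\ip{w,\ell(v)+2s-\beta}\le\lambda\qquad\text{for all }w\in\cW.
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the inequality $\cH(a,y)\ge\cH(0,0)$. If the cap is not reached, then $(1,w)$ is a feasible direction at $(a,y)$ for every $w\in\cW$. The inner problem in \eqref{eq:H} has the unique minimizer $v$. By Danskin's theorem, the derivative of $\cH$ in that direction is the left side of \eqref{eq:level} minus $\lambda$. At a maximizer it is nonpositive.
\end{proof}

The following estimate is the core of the analysis. Its positive term grows with the number of broadcasts, while its negative terms do not depend on that number.

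\begin{lemma}\label{lem:potential}
At Line~\ref{ln:v}, let $\nu$ be the number of regular broadcasts made so far in the phase. Then
\[
\min_XE\ \ge\ \frac{b\nu}2-\frac{D^2}4-5b(MJ+\Sigma).
\]
\end{lemma}

\begin{proof}
Let the current iteration be the $k$-th of the phase. Write $W^0$ for the initial weights, $W^l$ and $s^l$ for the weights and thresholds just after the $l$-th weight step, and $\alpha^l$ for the $l$-th step size. Let $\beta^l=\sum_{p\le l}\alpha^ps^p$, with $\beta^0=0$. The weights, credits and curvature estimates are all nondecreasing.

\emph{Initial value.} Since $F(z)\ge\lambda$, we start with $\min_XE\ge t(F(z)-U-\lambda)\ge-D^2/4$.

\emph{Broadcasts.} Suppose $h_j$ is refreshed in iteration $l<k$. The function $E$ is $1$-strongly convex with minimizer $v$. Hence Line~\ref{ln:move} changes its minimum by at least
\[
\omega_j(\ell_j^x-\ell_j)(v)-\tfrac12\omega_j^2\norm{d}^2.
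\]
By \eqref{eq:gain}, the first term is nonnegative, and it is at least $b/2$ for a regular broadcast. Let $l'$ be the previous iteration in which $h_j$ was refreshed, or $0$ if there is none. Line~\ref{ln:back}, the bound $\omega_j^2\hat L_j\le W_j^l$ and \eqref{eq:stale} give
\[
\tfrac12\omega_j^2\norm{d}^2\le\omega_j^2\hat L_je\le W_j^k(\beta_j^l-\beta_j^{l'}).
\]
These bounds telescope for each $j$. So all broadcasts together contribute at least
\begin{equation}\label{eq:broadcasts}
b\nu/2-\ip{W^k,\beta^{k-1}}.
\end{equation}

\emph{Weight steps.} We sum the bound of Lemma~\ref{lem:weight}. For the credit terms, summation by parts gives
\[
\sum_{l=1}^k\ip{W^l-W^{l-1},\beta^{l-1}}=\ip{W^k,\beta^{k-1}}-\sum_{l<k}\alpha^l\ip{W^l,s^l}.
\]
The first term on the right cancels the loss in \eqref{eq:broadcasts}. The last sum is at most $b(M+\Sigma)/2$, because $\ip{W^l,s^l}\le b(M+\Sigma)$ and $\sum_l\alpha^l\le1/2$.

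To bound the integrals, replace each earlier curvature estimate by the current one. Since $W_j^k/W_j^0\le16MU/\Delta$, their total, including the factor $2$, is at most
\[
2b\sum_j\Big(\ln\frac{W_j^k}{W_j^0}+2(\hat L_jW_j^k)^{1/2}\Big)\le2bMJ+4b\Sigma.
\]
Adding all contributions and using $J\ge1$ proves the lemma.
\end{proof}

\section{Parameter Choices}

With our choice of $b$, Lemma~\ref{lem:potential} implies that at Line~\ref{ln:v},
\begin{equation}\label{eq:key}
\min_XE\ge\frac{b\nu}2-\frac{\rho D^2}2,\qquad\rho\triangleq\max\{1,\Sigma/K\}.
\end{equation}
We first deduce that the budget $K$ controls the length of a phase.

\begin{lemma}\label{lem:length}
Whenever Line~\ref{ln:search} is reached, \eqref{eq:level} holds. A phase has at most $40(K+MJ)+1$ regular broadcasts.
\end{lemma}

\begin{proof}
At Line~\ref{ln:search}, the tests in Lines~\ref{ln:budget} and~\ref{ln:dual} have both failed. Thus $\rho=1$, and \eqref{eq:key} gives $b\nu/2+t\Delta/4<D^2$. It follows that $t<\bar t$, so Lemma~\ref{lem:weight} applies, and that $\nu<2D^2/b=40(K+MJ)$.
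\end{proof}

Next we show that $K$ is doubled only when a nearly optimal multiplier justifies it. For $\eta>0$ define
\[
Q(\eta)\triangleq\frac{D}{\sqrt\eta}\,\max\Big\{\sum_j\sqrt{w_jL_j}:\ w\in\cW,\ q_F(w)\ge F^*-\eta\Big\}.
\]

\begin{lemma}\label{lem:budget}
The function $Q$ is nonincreasing. If a phase ends in Line~\ref{ln:budget}, then $K\le M+3Q(\Delta)$ before the doubling.
\end{lemma}

\begin{proof}
Let $w$ attain the maximum in $Q(\eta)$, let $w^*$ maximize $q_F$ over $\cW$, and let $0<\gamma\le1$. By concavity, $w'=\gamma w+(1-\gamma)w^*$ satisfies $q_F(w')\ge F^*-\gamma\eta$. Since $w'\ge\gamma w$, we get $Q(\gamma\eta)\ge Q(\eta)$.

Now suppose $\Sigma=\rho K>K$, and put $w=W/t$. Lemma~\ref{lem:model} and \eqref{eq:key} give $q_F(w)\ge\lambda-\rho D^2/t$. Also $\lambda=F(z)-\Delta/2\ge F^*-2D^2/t$, because $t\le\bar t$. Therefore $q_F(w)\ge F^*-\eta$ for $\eta\triangleq4\rho D^2/t$, and $\eta\ge\Delta$. Consequently
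\[
\sum_j\sqrt{L_jW_j}\le\frac{\sqrt{t\eta}}D\,Q(\eta)\le2\sqrt\rho\,Q(\Delta).
\]
By \eqref{eq:Sigma}, $\rho K\le M+3\sqrt\rho\,Q(\Delta)$. Divide by $\rho\ge1$.
\end{proof}

\section{Convergence Guarantees and the Proof of the Upper Bounds}\label{sec:proofs}

\begin{lemma}\label{lem:gap}
We always have $\lb\le F^*$, and $\Delta$ never increases from one phase to the next. After a phase that ends in Line~\ref{ln:dual} or Line~\ref{ln:primal}, the gap is at most $5\Delta/6$.
\end{lemma}

\begin{proof}
The number $F(z)-U$ is a lower bound on $F^*$, since $\ell\le h$. If the test in Line~\ref{ln:dual} succeeds, Lemma~\ref{lem:model} gives
\[
F^*\ge q_F(W/t)\ge\lambda-\Delta/4=\lb+\Delta/4.
\]
So the update of $\lb$ is valid and reduces the gap to $3\Delta/4$. Line~\ref{ln:budget} changes neither $z$ nor $\lb$.

Suppose the phase ends in Line~\ref{ln:primal} at iteration $k$, so that $\sum_{l\le k}\alpha^l=1/2$. Let $x^0=z,x^1,\dots,x^k$ be its iterates. Fix $w\in\cW$ and put $F_w=\phi+\ip{w,h}$. Convexity of $\phi$, \eqref{eq:descent} and \eqref{eq:level} give
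\[
F_w(x^l)-\lambda\le(1-\alpha^l)\big(F_w(x^{l-1})-\lambda\big)+\alpha^l\ip{w,\beta^{l-1}-s^l}.
\]
Let $\pi_l=\prod_{l<p\le k}(1-\alpha^p)$. Then $\pi_l\in[1/2,1]$ and $\pi_0<2/3$. Componentwise,
\[
\sum_l\pi_l\alpha^l\beta^{l-1}\le\tfrac12\beta^k\le\sum_l\pi_l\alpha^ls^l.
\]
Unrolling the recursion therefore yields $F_w(x^k)-\lambda\le\pi_0(F(z)-\lambda)\le\Delta/3$. Maximizing over $w$ gives $F(x^k)\le\lb+5\Delta/6$.
\end{proof}

\begin{theorem}\label{thm:F}
Algorithm~\ref{alg:main} returns $z$ with $F(z)\le F^*+\delta$ after
\[
\cO\Big(\sum_{0\le r\le\Gamma_F}Q(4^r\delta)+M\Gamma_F^2\Big)
\]
broadcasts. The number of calls to \textsc{Search} is at most the number of broadcasts, and each bisection has $\cO(\Gamma_F)$ steps.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:L} bounds the total number of non-regular broadcasts in Line~\ref{ln:speak}. Apart from these, a phase costs $\cO(K+M\Gamma_F)$ broadcasts, by Lemma~\ref{lem:length} and \eqref{eq:range}. In particular every phase ends. Lemmas~\ref{lem:budget} and~\ref{lem:gap} show that $K\le2M+6Q(\Delta)$ in every phase that does not return. Moreover, $w_j\le Mw_j^\circ$ and the Cauchy--Schwarz inequality give $Q(\delta)\le M\sqrt{V_F/\delta}$.

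The phases ending in Line~\ref{ln:budget} have budgets $1,2,4,\dots$, all at most $M+3Q(\delta)$. There are thus $\cO(\Gamma_F)$ of them, and their budgets sum to $\cO(M+Q(\delta))$.

Among the other phases, at most eight have $\Delta\in(4^r\delta,4^{r+1}\delta]$, since $(6/5)^8>4$. Each of these has $K\le2M+6Q(4^r\delta)$, and only $0\le r\le\Gamma_F$ can occur. Summing proves the count. The accuracy follows from $\lb\le F^*$.

Every call to \textsc{Search}, except possibly the last of a phase, is followed by a broadcast, and every phase begins with $M$ broadcasts. Finally, $s_j\ge b/(\bar tMw_j^\circ)$ gives
\[
L_jD^2/s_j\le80M(K+MJ)V_F/\delta.
\]
Lemma~\ref{lem:search} now bounds each bisection by $\cO(\Gamma_F)$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the data in \eqref{eq:reduction}. The function $h_{N+i}$ is a maximum of convex functions, and $c_i\le h_{N+i}\le c_i+\mu/2$. Its gradient is the transposed Jacobian of $g_i$ applied to $\mathcal P_{\cB_i}(g_i(x)/\mu)$. The latter vector has norm at most one and is $(C_i/\mu)$-Lipschitz in $x$. Hence $h_{N+i}$ is $L_{c_i}$-smooth.

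Let $c^+=\max_i[c_i]_+$. On $X$ we have
\[
\varphi^*\le\varphi+Bc^+,\qquad\varphi+2Bc^+\le F\le\varphi+2Bc^++\epsilon/2,
\]
where the first inequality is from Assumption~\ref{as:dual}. Thus $\varphi^*\le F^*\le\varphi^*+\epsilon/2$, and the output satisfies $\varphi(z)+2Bc^+(z)\le\varphi^*+\epsilon$. Together with the first inequality, this gives $Bc^+(z)\le\epsilon$ and $|\varphi(z)-\varphi^*|\le\epsilon$.

If $(\mathbf 1,\theta)\in\cW$ and $q_F(\mathbf 1,\theta)\ge F^*-4^r\delta$, then $q(\theta)\ge\varphi^*-4^r\delta-\epsilon/2$, so $\theta\in\cD(4^r\epsilon)$. It follows that
\[
Q(4^r\delta)\le2^{1-r}DS(4^r\epsilon)/\sqrt\epsilon.
\]
Lastly, $V_F\le4V+\epsilon/2$, so $\Gamma_F\le4\Gamma$. Apply Theorem~\ref{thm:F}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Mixing with $\theta^*$, as in Lemma~\ref{lem:budget}, shows that $S(4^r\epsilon)\le2^rS(\epsilon)$. This gives the first bound. For scalar constraints, the function $S$ is bounded and does not depend on $\epsilon$. By compactness, $S(\eta)\to S(0)$ as $\eta\downarrow0$. Dominated convergence in \eqref{eq:main} gives the second bound.

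(ii) For $\theta\in\cD(\eta)$ we have $\varphi^*-\eta\le q(\theta)\le\varphi^*-\sum_i\theta_i|c_i(x^*)|$. The Cauchy--Schwarz inequality, applied on $\cA$ and on its complement, gives
\[
S(\eta)\le\sum_i\sqrt{L_{f_i}}+\Big(2B\sum_{i\in\cA}L_{c_i}\Big)^{1/2}+\Big(\eta\sum_{i\notin\cA}\frac{L_{c_i}}{|c_i(x^*)|}\Big)^{1/2}.
\]
Substitute this into \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:feas}]
Start with $x=0$ and $\Delta=R^2/2$. Repeat Algorithm~\ref{alg:zero}, replacing $\Delta$ by $5\Delta/6$ each time, until $\Delta\le\epsilon^2/2$. By Lemma~\ref{lem:feas}, the costs are bounded by a geometric series with sum $\cO(\sqrt NR/\epsilon)$.

If $N>R^2/\epsilon^2$, use instead the classical rule of projecting onto the farthest set, selected by max-consensus. Each projection over a distance exceeding $\epsilon$ reduces $\norm{x-x^*}^2$ by more than $\epsilon^2$. So there are at most $R^2/\epsilon^2$ of them.
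\end{proof}

\begin{remark}[Private nonsmooth terms]\label{rem:private}
Suppose agent $i$ also has a convex term $\phi_i$ that is $G_i$-Lipschitz on $\R^n$, with $G_i$ known. Add to $h_i$ its Moreau envelope with parameter $\epsilon_i/G_i^2$, where $\epsilon_i=\epsilon G_i^{2/3}/\sum_jG_j^{2/3}$. The smoothing changes $F$ by at most $\epsilon/2$ and adds $G_i^2/\epsilon_i$ to $L_i$. So Theorem~\ref{thm:F} gives accuracy $3\epsilon/2$ with an extra worst-case term $\cO(D(\sum_iG_i^{2/3})^{3/2}/\epsilon)$. A private set $Y_i$ with a cheap projection is handled through the Moreau envelope of $d_{Y_i}$, and counts as a constraint with $L_{g_i}=0$ and $C_i=1$. An agent with several constraints can act as several agents.
\end{remark}

\section{Proof of the Lower Bounds}\label{sec:lower}

Let $R=D/4$, and let $\phi$ be the indicator of the ball of radius $2R$ about the origin. Form the pairs $\{2p-1,2p\}$ for $1\le p\le P\triangleq\lfloor N/2\rfloor$. Give pair $p$ a block $u^p\in\R^{k_p}$ of the variables, where $k_p\ge0$. Put $k=\sum_pk_p$ and, if $k>0$, $a=R/\sqrt k$.

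With the convention $u_0^p=a$, the $l$-th \emph{link} of block $p$ is $(u_l^p-u_{l-1}^p)/\sqrt2$, for $1\le l\le k_p$. Agent $2p-1$ owns the odd links and agent $2p$ the even ones. Let $r_i(u)$ be the vector of links owned by agent $i$, or zero if it owns none. Each $r_i$ is affine and $1$-Lipschitz. All of them vanish at $u^*=a\mathbf 1$, and $\norm{u^*}\le R$.

In every instance below, the private data of agent $i$ depend on $u$ only through $r_i$. They are invariant, in the sense of Definition~\ref{def:model}, under sign changes of the entries of $r_i$. We count the output as one extra broadcast by the agent that produces it.

\begin{lemma}\label{lem:chain}
If pair $p$ makes fewer than $k_p$ broadcasts, then at the output
\begin{equation}\label{eq:chain}
\norm{r_{2p-1}}^2+\norm{r_{2p}}^2\ge\frac{a^2}{2k_p}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose all broadcasts so far vanish on the coordinates $u_l^p$ with $l>m$. For an agent outside the pair, negating these coordinates is a symmetry that fixes all earlier broadcasts. So its next vector also vanishes there.

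For an agent in the pair, choose $l_0\in\{m+1,m+2\}$ with the parity it does not own. Negating all $u_l^p$ with $l\ge l_0$ negates its links of index above $l_0$ and preserves its other links. This is again a symmetry that fixes all earlier broadcasts. So its next vector vanishes for $l>m+1$.

By induction, the output has $u_{k_p}^p=0$. Its $k_p$ links then sum to $-a/\sqrt2$, and \eqref{eq:chain} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Add variables $\zeta\in\R^N$. Let $a'=R/\sqrt N$, fix a number $G$ larger than both $D\max_iL_{g_i}$ and $\epsilon/(Ba')$, and define
\[
f_i=\frac{L_{f_i}}2\norm{r_i}^2+\theta_iG(\zeta_i-a'),\qquad g_i=\frac{L_{g_i}}2\norm{r_i}^2-G(\zeta_i-a').
\]
On $X$ we have $\varphi+\sum_i\theta_ig_i=\frac12\sum_i\kappa_i\norm{r_i}^2$. Hence $x^*=(u^*,a'\mathbf 1)$ is optimal, $\varphi^*=0$, and $\theta$ is an optimal multiplier.

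The ball of radius $R/2$ about $x^*$ lies in $X$. Moving $\zeta$ within it shows strict feasibility, and also that $q(\theta')\le-GR\norm{\theta'-\theta}/2$ for all $\theta'\ge0$. So $\theta$ is the unique multiplier, and
\[
S(\eta)\le\sum_i\sqrt{\kappa_i}+\sum_i\sqrt{\frac{2\eta L_{g_i}}{GR}}\le\sum_i\sqrt{\kappa_i}+\frac{3N\sqrt\eta}D.
\]
The claim about \alg{} now follows from \eqref{eq:main}.

For the lower bound, negating $\zeta_i$ is a symmetry of every agent other than $i$. If agent $i$ never speaks, the output therefore has $\zeta_i=0$ and $g_i\ge Ga'>\epsilon/B$. Thus $T+1\ge N$.

Next take $k_p=\lfloor\tau\sqrt{\kappa_{2p}}\rfloor$ with $\tau=R/(5\sqrt\epsilon)$. An $\epsilon$-optimal point satisfies $\frac12\sum_i\kappa_i\norm{r_i}^2\le2\epsilon$. By \eqref{eq:chain}, a pair with fewer than $k_p$ broadcasts contributes at least
\[
\frac{\kappa_{2p}a^2}{4k_p}\ge\frac{k_pa^2}{4\tau^2}
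\]
to the left side. If $T+1\le k/2$, the lengths $k_p$ of such pairs sum to at least $k/2$. Their total contribution is then at least $R^2/(8\tau^2)>2\epsilon$, a contradiction. Since $\kappa_i$ is nonincreasing, we obtain
\[
T\ge\frac k2-1\ge\frac\tau4\sum_{i\ge2}\sqrt{\kappa_i}-N.
\]
Combined with $T\ge N-1\ge N/2$, this proves (i).

(ii) Take $f_i=0$, $g_i=C_ir_i$ and $\cK_i=\{0\}$, with $\cB_i$ the unit ball. Then $c_i=C_i\norm{r_i}$, and $\theta^*=0$ is an optimal multiplier. Let $\bar C^2=\sum_pC_{2p}^2\ge\frac12\sum_{i\ge2}C_i^2$, which we may assume positive. Put $\tau=RB/(3\epsilon\bar C)$ and $k_p=\lfloor\tau C_{2p}^2\rfloor$, so that $k\le\tau\bar C^2$.

If some pair $p$ makes fewer than $k_p$ broadcasts, then by \eqref{eq:chain} one of its agents has
\[
c_i\ge\frac{C_{2p}a}{2\sqrt{k_p}}\ge\frac{R}{2\tau\bar C}>\frac\epsilon B.
\]
Hence $T+1\ge k\ge\tau\bar C^2-N/2$, which implies
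\begin{equation}\label{eq:conelower}
T\ge\frac{RB}{3\sqrt2\,\epsilon}\Big(\sum_{i\ge2}C_i^2\Big)^{1/2}-N.
\end{equation}
Part (ii) follows, since $12\sqrt2<17$.

(iii) Some pair $p$ has at most $T/P$ of the $T$ slots in expectation. With probability at least $1/2$ it has at most $2T/P$ of them. Give this pair a block of length $k=\lfloor2T/P\rfloor+2$, with the constraints $\frac L2\norm{r_i}^2\le0$ or $Cr_i=0$, respectively. Give every other agent the scalar constraint $g_i\equiv-1$.

With probability at least $1/2$, Lemma~\ref{lem:chain} applies, even counting the output. One agent of the pair then has $\norm{r_i}\ge R/(2k)$. So success with probability above $1/2$ forces $LR^2/(8k^2)\le\epsilon/B$ or $CR/(2k)\le\epsilon/B$, respectively. In both cases $k\ge Z/12$, which gives $T\ge P(Z/24-1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:feas}]
Let $N'=\min\{N,\lfloor R^2/(144\epsilon^2)\rfloor\}$, which is at least $2$. Use the construction in (ii) for $N'$ agents, with $B=C_i=1$ and $Y_i=\{r_i=0\}$. Give the other agents the whole space. The sign changes in Lemma~\ref{lem:chain} preserve the relevant sets, and $d_{Y_i}\ge\norm{r_i}$. So the proof of \eqref{eq:conelower} gives
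\[
T\ge\frac{R\sqrt{N'}}{6\epsilon}-N'\ge\frac{R\sqrt{N'}}{12\epsilon}.\qedhere
\]
\end{proof}

\section{Conclusion}

When the scalar channel selects the speaker, the number of vectors needed to solve~\eqref{eq:P} is governed by the smoothness of the local Lagrangians at nearly optimal multipliers. The method \alg{} learns the curvatures and the multipliers during the run, and inactive constraints drop out of its leading term. Data-independent schedules can be worse by a factor of order $N$.

Three gaps remain. Our additive term exceeds its lower bound by the factor $\Gamma^2$, and the lower bounds omit the largest agent's term. For general cones we obtain optimal dependence on the active set and on $B$, but not on each individual multiplier. Finally, our lower bounds cover basis-free methods, and we do not know whether they extend to arbitrary protocols with finite-precision messages.

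\end{document}
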